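\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hf}{\widehat f}
\newcommand{\hu}{\widehat u}
\newcommand{\hv}{\widehat v}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tra}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof and a Counterexample\\
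for the Extended Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Gao, Pan and Chen for their extended
primal-dual algorithm. In its stated generality the theorem is false. We
construct a smooth operator with convex components for which all the
hypotheses hold and the iterates accumulate on a whole circle. We give a short
proof of the corrected statement. Under the original hypotheses and constants,
one inequality and one induction show that the iterates are bounded, that their
steps are square summable, and that every cluster point is critical. The same
inequality gives convergence of the whole sequence if the operator is real
analytic, or if its dual iterates are eventually nonnegative. In particular,
the original conclusion holds for all the imaging operators that motivated the
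algorithm.
\end{abstract}

\noindent\textbf{Key words.} primal-dual algorithm, nonconvex optimization,
convergence of iterates, nonlinear imaging

\section{Introduction}\label{sec:intro}

We study the recovery of an image $f$ from noisy measurements of $K(f)$, where
$K=[K_1,\dots,K_J]^{\tra}:\X\to\Real^J$ is a differentiable nonlinear operator
on a Euclidean space $\X$. In several imaging problems the components have one
of the forms
\begin{equation}\label{eq:examples}
K_j(f)=\ln\sum_{m}s_{jm}\exp\bigl(-\ip{a_{jm}}{f}\bigr),
\qquad
K_j(f)=|\ip{a_j}{f}|^2,
\end{equation}
where $s_{jm}\ge0$ and $\sum_m s_{jm}=1$. The first form covers spectral
computed tomography (CT), breast tomosynthesis and the nonlinear partial volume
effect. The second is phase retrieval. Regularized reconstruction leads to
\begin{equation}\label{eq:model}
\min_{f\in\X}\ \bigl\{F(K(f))+E(Af)+G(f)\bigr\},
\end{equation}
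where $A$ is a linear map into a Euclidean space $\Y_A$, and $F$, $E$, $G$ are
proper, convex and lower semicontinuous (l.s.c.).

For linear $K$, problem \eqref{eq:model} can be solved by the Chambolle--Pock
method \cite{CP}, which He and Yuan \cite{HY} interpreted as a preconditioned
proximal point iteration. Valkonen \cite{V14} extended the method to nonlinear
$K$. Clason, Mazurenko and Valkonen \cite{CMV} analyzed the extension with a
variable metric and a three-point condition, and Valkonen \cite{V19} gave a
simplified theory based on Bregman divergences. Gao, Pan and Chen \cite{GPC}
derived six schemes for operators with convex components. Their main theorem
\cite[Theorem 4.9]{GPC} concerns the scheme EPD-Exact, which differs from the
basic methods of \cite{V14,CMV,V19} in evaluating $\nabla K$ at the
extrapolated point.\footnote{All references to \cite{GPC} are to the arXiv
version of September 2021. We have not examined the journal version. The
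separate result \cite[Theorem 5.4]{GPC}, on a vanishing dual solution in
spectral CT, is not considered here.} The theorem asserts local convergence of
the whole sequence to a critical point. We know of no proof other than the
original one.

The last step of that proof \cite[Appendix A.5]{GPC} infers from
$\sum_n\|f^{n+1}-f^n\|^2<\infty$ that $\{f^n\}$ is a Cauchy sequence. This
inference is invalid, and Theorem~\ref{thm:counter} below shows that
\emph{the theorem itself is false as stated}. We therefore cannot prove it
verbatim, and prove two statements in its place. Theorem~\ref{thm:main} keeps
the original hypotheses and gives everything except uniqueness of the cluster
point. Theorem~\ref{thm:whole} gives the full original conclusion under either
of two further conditions, one of which always holds for \eqref{eq:examples}.

The argument in \cite{GPC} reaches square summability through five
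intermediate results (Theorem 4.4, Lemmas 4.5 and 4.6, Corollary 4.7 and Lemma
4.8 there). We keep its metric and its comparison of the iterates with a
solution, both of which come from \cite{HY,V14,CMV}. Three changes reduce the
chain to one lemma and one induction. First, all nonlinear errors are collected
in one vector before anything is estimated. The terms that produce $3L\rho_u$
in the original step size bound then never arise. Second, the extrapolated
point is located at once by nonexpansiveness of the reflected proximal map,
with no auxiliary sequences. Third, the energy includes the last step, so that
it is monotone, and descent and localization follow together. The only results
quoted in the proofs, beyond calculus, are the textbook facts in
Proposition~\ref{prop:prox}.

The counterexample is a variant of the ``Mexican hat'' of Absil, Mahony and
Andrews \cite{AMA}, whose gradient flow spirals toward a circle. Besan\c{c}on
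and Le \cite{BL} obtained such spirals for discrete gradient descent. Brito,
Lara and Yuan \cite[Section 4.4]{BLY} used a rotation field to show that
monotonicity at a single zero does not ensure convergence of the proximal point
algorithm. Here the potential must in addition be a difference of two convex
functions that together satisfy the three-point condition of \cite{GPC}.

Section~\ref{sec:prelim} fixes notation and recalls the scheme.
Section~\ref{sec:analysis} states the assumptions, the convergence results and
the counterexample. Section~\ref{sec:imaging} returns to imaging, and
Section~\ref{sec:conclusion} concludes. The proofs are collected in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We write $h^*$ for the convex conjugate of $h$, and
$\Prox_h(x):=\arg\min_y\{h(y)+\frac12\|y-x\|^2\}$.

\begin{proposition}[see \cite{BC}]\label{prop:prox}
Let $h$ be proper, convex and l.s.c., and let $\tau>0$. Then $\partial h$ is
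monotone and has closed graph. We have $p=\Prox_{\tau h}(x)$ if and only if
$(x-p)/\tau\in\partial h(p)$. Both $\Prox_{\tau h}$ and $2\Prox_{\tau h}-\Id$
are nonexpansive.
\end{proposition}

For $\beta=(f,u,v)$ put
$S(\beta):=\partial G(f)\times\partial F^*(u)\times\partial E^*(v)$. We call
$\beta$ \emph{critical} if it satisfies the optimality conditions
\begin{equation}\label{eq:critical}
\bigl(-\nabla K(f)^{\tra}u-A^{\tra}v,\ K(f),\ Af\bigr)\in S(\beta).
\end{equation}
Given step sizes $\tau,\sigma_K,\sigma_A>0$, an initial point $\beta^0$ and
$f_\theta^0:=f^0$, the scheme EPD-Exact generates $\beta^n=(f^n,u^n,v^n)$ by
\begin{equation}\label{eq:scheme}
\begin{aligned}
f^{n+1}&=\Prox_{\tau G}\bigl(f^n-\tau\nabla K(f_\theta^n)^{\tra}u^n
          -\tau A^{\tra}v^n\bigr),\\
f_\theta^{n+1}&=2f^{n+1}-f^n,\\
u^{n+1}&=\Prox_{\sigma_KF^*}\bigl(u^n+\sigma_KK(f_\theta^{n+1})\bigr),\\
v^{n+1}&=\Prox_{\sigma_AE^*}\bigl(v^n+\sigma_AAf_\theta^{n+1}\bigr).
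\end{aligned}
\end{equation}
The extrapolation parameter is $\theta=1$, as in \cite[Section 4]{GPC}. We set
$d^n:=f_\theta^n-f^n$, so that $d^0=0$ and $d^{n+1}=f^{n+1}-f^n$. We also set
\[
D_n:=\nabla K(f_\theta^n),\qquad
M_n:=\begin{bmatrix}
\tau^{-1}\Id&-D_n^{\tra}&-A^{\tra}\\
-D_n&\sigma_K^{-1}\Id&0\\
-A&0&\sigma_A^{-1}\Id
\end{bmatrix},\qquad
\|\beta\|_n^2:=\ip{M_n\beta}{\beta}.
\]
The Taylor remainder of $K$ is denoted by
$R(x,f):=K(x)-K(f)-\nabla K(f)(x-f)$.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Basic assumptions}

Fix a critical point $\hb=(\hf,\hu,\hv)$ and radii $\rho_f,\rho_u,\rho_v>0$.
Let $\B$ be the closed ball of radius $\rho_f$ about $\hf$, and $\U$ the closed
ball of radius $\rho_u$ about $\hu$. For $f'\in\B$ define
\[
N_{f'}(x,f,u):=\ip{[\nabla K(x)-\nabla K(f')](f-f')}{\hu}+\ip{R(f',f)}{u-\hu}.
\]

\begin{assumption}[Strong monotonicity]\label{a1}
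For all $u\in\U$, $p\in\partial F^*(u)$ and $q\in\partial F^*(\hu)$, we have
$\ip{p-q}{u-\hu}\ge\gamma_{F^*}\|u-\hu\|^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
The Jacobian $\nabla K$ is $L$-Lipschitz on $\B$.
\end{assumption}

\begin{assumption}[Three-point condition]\label{a3}
We have $\hu\ne0$, and there are constants $\gamma_1\in\Real$ and
$\lambda_1\ge0$ such that
\[
N_{\hf}(x,f,u)\ge-\gamma_1\|u-\hu\|^2-\lambda_1\|f-x\|^2
\qquad\text{for all }x,f\in\B,\ u\in\U.
\]
\end{assumption}

Put $C_K:=\sup_{\B}\|\nabla K\|$ and $\tilde C:=C_K+L\rho_f/2$. For radii
$r_f,r_u,r_v$, let $\cO$ be the product of the closed balls with these radii
about $\hf,\hu,\hv$, and put
$C_f:=\tau\bigl((r_u+2\|\hu\|)C_K+\|A\|r_v\bigr)$.

\begin{assumption}[Step sizes and initial point]\label{a4}
For some $s,\kappa\in(0,1)$ and some radii $r_f,r_u,r_v$,
\begin{gather}
\tau\sigma_KC_K^2<s(1-\kappa),\qquad
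\tau\sigma_A\|A\|^2<(1-s)(1-\kappa),\label{eq:steps}\\
\gamma_{F^*}>\gamma_1+\tilde C,\qquad
2\tau(\tilde C+4\lambda_1+3L\rho_u)<\kappa,\label{eq:tau}\\
\beta^0\in\cO,\qquad
\|\beta^0-\hb\|_0^2\le
\kappa\min\{r_f^2/\tau,\ r_u^2/\sigma_K,\ r_v^2/\sigma_A\},\label{eq:init}\\
\bar r:=r_f+2C_f\le\rho_f,\qquad
r_u+\sigma_KC_K\bar r\le\rho_u,\qquad
r_v+\sigma_A\|A\|\bar r\le\rho_v.\label{eq:radii}
\end{gather}
\end{assumption}

In \cite{GPC} the components $K_j$ are convex and $G,F^*,E^*$ are nonnegative
throughout. In that setting, \cite[Theorem 4.9]{GPC} asserts that
Assumptions~\ref{a1}--\ref{a4} imply convergence of $\{\beta^n\}$ to a critical
point.

\subsection{Convergence results}

The analysis rests on the following inequality. It does not involve
Assumption~\ref{a3}, so it can be centered at critical points other than $\hb$.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\beta'=(f',\hu,v')$ be
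critical with $f'\in\B$. If $f_\theta^n,f^{n+1},f_\theta^{n+1}\in\B$ and
$u^{n+1}\in\U$, then
\begin{multline}\label{eq:step}
\tfrac12\|\beta^{n+1}-\beta'\|_{n+1}^2-\tfrac12\|\beta^n-\beta'\|_n^2
+\tfrac12\|\beta^{n+1}-\beta^n\|_n^2+\gamma_{F^*}\|u^{n+1}-\hu\|^2\\
\le-N_{f'}(f_\theta^n,f^{n+1},u^{n+1})
+\bigl(2C_K+L\|f^{n+1}-f'\|\bigr)\|d^{n+1}\|\,\|u^{n+1}-\hu\|.
\end{multline}
\end{lemma}

The computation is in Appendix~\ref{app:step}. The choice $\beta'=\hb$ leads to
our first theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a4}, we have $\beta^n\in\cO$ and
$f_\theta^n\in\B$ for all $n$, and
\begin{equation}\label{eq:sum}
\sum_{n\ge0}\bigl(\|\beta^{n+1}-\beta^n\|^2+\|u^{n+1}-\hu\|^2\bigr)<\infty.
\end{equation}
In particular, $\{\beta^n\}$ is bounded and $u^n\to\hu$. Every cluster point of
$\{\beta^n\}$ is critical.
\end{theorem}

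\begin{remark}
The proof uses only the sum of the two inequalities in \eqref{eq:steps}. It
does not use the term $3L\rho_u$ in \eqref{eq:tau}, the last condition in
\eqref{eq:radii}, the condition $\hu\neq0$, or convexity of the $K_j$.
\end{remark}

The classical route to convergence of the whole sequence is to center the
estimate at a cluster point \cite{Opial,CP}. The obstacle here is that
Assumption~\ref{a3} is imposed only at $\hf$. Appendix~\ref{app:whole}
transfers it to the cluster points in two situations.

\begin{theorem}\label{thm:whole}
Let Assumptions~\ref{a1}--\ref{a4} hold and let every $K_j$ be convex. Suppose
that either
\begin{itemize}
\item[\rm(a)] $K$ is real analytic on $\X$, or
\item[\rm(b)] $u^n\ge0$ componentwise for all large $n$.
\end{itemize}
Then $\{\beta^n\}$ converges to a critical point.
\end{theorem}

Condition (b) holds if all entries of $\hu$ are positive, since $u^n\to\hu$. It
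also holds if the domain of $F^*$ lies in the nonnegative orthant.

\subsection{A counterexample}

The extra condition in Theorem~\ref{thm:whole} cannot be dropped, and
analyticity cannot be weakened to infinite differentiability.

\begin{theorem}\label{thm:counter}
There is an instance of \eqref{eq:scheme} with $\X=\Real^2$ and $J=2$ that has
the following properties. The components of $K$ are convex and of class
$C^\infty$. The functions $G,F^*,E^*$ are finite, convex and nonnegative.
Assumptions~\ref{a1}--\ref{a4} hold at a global saddle point $\hb$. The set of
cluster points of $\{f^n\}$ is the unit circle.
\end{theorem}

Appendix~\ref{app:counter} contains the construction. The convergence proofs do
not depend on it.

\section{Application to nonlinear imaging}\label{sec:imaging}

For the imaging models of \cite{GPC}, no extra hypothesis is needed.

\begin{corollary}\label{cor:imaging}
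If each $K_j$ has one of the forms \eqref{eq:examples} and
Assumptions~\ref{a1}--\ref{a4} hold, then the sequence generated by
\eqref{eq:scheme} converges to a critical point.
\end{corollary}

\begin{proof}
The first function in \eqref{eq:examples} is the logarithm of a positive
analytic function, and it is convex by H\"older's inequality. The second is a
positive semidefinite quadratic form in the real and imaginary parts of $f$.
Hence Theorem~\ref{thm:whole}(a) applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The local theory of EPD-Exact follows from the single inequality
\eqref{eq:step}. Centered at the reference solution, it shows under the
hypotheses of \cite{GPC} that all cluster points are critical. Those hypotheses
do not force the cluster point to be unique. Centered at a cluster point, the
same inequality gives uniqueness for analytic operators with convex components,
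including those of spectral CT and phase retrieval.

\appendix
\section{Theoretical proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Let $\Delta:=\beta^{n+1}-\beta^n$, $d:=d^{n+1}$ and
$e=(e_f,e_u,e_v):=\beta^{n+1}-\beta'$. By Proposition~\ref{prop:prox}, the
scheme \eqref{eq:scheme} says that
\begin{equation}\label{eq:incl}
\bigl(-D_n^{\tra}u^{n+1}-A^{\tra}v^{n+1},\ K(f_\theta^{n+1})-D_nd,\
Af^{n+1}\bigr)-M_n\Delta\in S(\beta^{n+1}).
\end{equation}
Subtract \eqref{eq:critical} at $\beta'$ and take the inner product with $e$.
The two terms $\pm\ip{Ae_f}{e_v}$ cancel, so monotonicity and
Assumption~\ref{a1} give
\[
\ip{M_n\Delta}{e}+\gamma_{F^*}\|e_u\|^2
\le-\ip{[D_n-\nabla K(f')]e_f}{\hu}
+\ip{K(f_\theta^{n+1})-K(f')-D_nd-D_ne_f}{e_u}.
\]
On the left we use the identities
\[
2\ip{M_n\Delta}{e}=\|e\|_n^2-\|e-\Delta\|_n^2+\|\Delta\|_n^2,\qquad
\|e\|_n^2=\|e\|_{n+1}^2+2\ip{(D_{n+1}-D_n)e_f}{e_u}.
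\]
On the right we substitute
$K(f')=R(f',f^{n+1})+K(f^{n+1})-\nabla K(f^{n+1})e_f$. It follows that the left
side of \eqref{eq:step} is at most
$-N_{f'}(f_\theta^n,f^{n+1},u^{n+1})+\ip{\xi}{e_u}$, where
\[
\xi:=\bigl[K(f_\theta^{n+1})-K(f^{n+1})\bigr]-D_nd
+\bigl[\nabla K(f^{n+1})-D_{n+1}\bigr]e_f.
\]
Since $f_\theta^{n+1}-f^{n+1}=d$, we have
$\|\xi\|\le(2C_K+L\|e_f\|)\|d\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $\beta=(f,u,v)$ let $p:=\|f\|/\sqrt\tau$ and
$q:=(\|u\|^2/\sigma_K+\|v\|^2/\sigma_A)^{1/2}$. Whenever $f_\theta^n\in\B$,
the Cauchy--Schwarz inequality and \eqref{eq:steps} give
\begin{equation}\label{eq:metric}
\|\beta\|_n^2\ge p^2+q^2-2\sqrt{1-\kappa}\,pq\ge\kappa\max\{p^2,q^2\}.
\end{equation}
Define the energy
\[
W_n:=\tfrac12\|\beta^n-\hb\|_n^2+2\lambda_1\|d^n\|^2.
\]
We show by induction that $f_\theta^n\in\B$ and $W_n\le W_0$. This is clear for
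$n=0$. Assume it for $n$. Since $d^0=0$, the bounds \eqref{eq:metric} and
\eqref{eq:init} give $\beta^n\in\cO$.

We first locate the next iterate. Put
$\eta:=\tau\bigl(D_n^{\tra}u^n-\nabla K(\hf)^{\tra}\hu+A^{\tra}(v^n-\hv)\bigr)$,
so that $\|\eta\|\le C_f$. The critical point $\hb$ is a fixed point of
\eqref{eq:scheme}. Thus $f^{n+1}$ and $\hf$ are the images under
$\Prox_{\tau G}$ of two points whose difference is $f^n-\hf-\eta$. As
$2\Prox_{\tau G}-\Id$ is nonexpansive,
\[
\|f_\theta^{n+1}-\hf+\eta\|\le\|f^n-\hf-\eta\|,
\qquad\text{hence}\qquad
\|f_\theta^{n+1}-\hf\|\le\bar r\le\rho_f.
\]
So $\B$ contains $f_\theta^{n+1}$, and also the midpoint $f^{n+1}$ of $f^n$ and
$f_\theta^{n+1}$. As $\Prox_{\sigma_KF^*}$ is nonexpansive,
$\|u^{n+1}-\hu\|\le r_u+\sigma_KC_K\bar r\le\rho_u$.

Lemma~\ref{lem:step} therefore applies with $\beta'=\hb$. By
Assumption~\ref{a3} and the identity $f^{n+1}-f_\theta^n=d^{n+1}-d^n$, the
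right side of \eqref{eq:step} is at most
\[
(\gamma_1+\tilde C)\|u^{n+1}-\hu\|^2+(\tilde C+2\lambda_1)\|d^{n+1}\|^2
+2\lambda_1\|d^n\|^2.
\]
By \eqref{eq:metric},
$\|d^{n+1}\|^2\le(\tau/\kappa)\|\beta^{n+1}-\beta^n\|_n^2$. Hence
\begin{equation}\label{eq:descent}
W_{n+1}
+\Bigl(\frac12-\frac{\tau(\tilde C+4\lambda_1)}{\kappa}\Bigr)
 \|\beta^{n+1}-\beta^n\|_n^2
+(\gamma_{F^*}-\gamma_1-\tilde C)\|u^{n+1}-\hu\|^2\le W_n.
\end{equation}
Both coefficients are positive by \eqref{eq:tau}, which closes the induction.

Summing \eqref{eq:descent} and using \eqref{eq:metric} gives \eqref{eq:sum}. In
particular $\beta^{n+1}-\beta^n\to0$ and $d^n\to0$. The matrices $M_n$ are
bounded and $S$ has closed graph. Along any convergent subsequence,
\eqref{eq:incl} therefore tends to \eqref{eq:critical}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:whole}}\label{app:whole}

\begin{proof}
By Theorem~\ref{thm:main} there is a cluster point $\beta'=(f',\hu,v')$, which
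is critical and has $f'\in\B$. It suffices to find a constant $c\ge0$ such that
\begin{equation}\label{eq:transfer}
N_{f'}(x,f,u)\ge-c\bigl(\|f-x\|^2+\|u-\hu\|^2\bigr)
\end{equation}
at $(x,f,u)=(f_\theta^n,f^{n+1},u^{n+1})$ for all large $n$. Indeed,
Lemma~\ref{lem:step} and \eqref{eq:sum} then show that
$V_n:=\|\beta^n-\beta'\|_n^2$ satisfies $V_{n+1}\le V_n+\varepsilon_n$, with
$\varepsilon_n\ge0$ summable. Since $\liminf V_n=0$, we get $V_n\to0$, and
$\beta^n\to\beta'$ by \eqref{eq:metric}.

\emph{Case} (a). Let $h:=f'-\hf$. Monotonicity of $S$, applied to
\eqref{eq:critical} at $\beta'$ and at $\hb$, gives
$\ip{[\nabla K(f')-\nabla K(\hf)]h}{\hu}\le0$. Assumption~\ref{a3} with
$x=f=f'$ then gives $\ip{R(\hf,f')}{y}\ge-\gamma_1\|y\|^2$ for all small $y$.
Hence $R(\hf,f')=0$.

This means that the convex function $t\mapsto K_j(\hf+th)$ agrees at $t=0$ with
its tangent at $t=1$. It is therefore affine on $[0,1]$, and by analyticity on
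$\Real$. Let $c_j$ be its slope. For any $f$, convexity gives
\[
K_j(\hf)+tc_j\ge K_j(f)+\nabla K_j(f)(\hf+th-f)
\qquad\text{for all }t\in\Real,
\]
which forces $\nabla K_j(f)h=c_j$. Consequently $K_j(f+h)=K_j(f)+c_j$ for all
$f$. It follows that
\[
\nabla K(f')=\nabla K(\hf),\qquad
[\nabla K(x)-\nabla K(\hf)]h=0,\qquad
R(f',f)=R(\hf,f).
\]
Thus $N_{f'}=N_{\hf}$, and \eqref{eq:transfer} follows from
Assumption~\ref{a3}.

\emph{Case} (b). Expanding the remainders, as in the three-point identity for
Bregman distances \cite{CT}, gives
\[
N_{f'}(x,f,u)=\ip{R(f,f')}{\hu}+\ip{R(f',x)}{u}-\ip{R(f,x)}{\hu}
+\ip{R(f',f)-R(f',x)}{u-\hu}.
\]
Here $R\ge0$ componentwise by convexity, and $\hu=\lim u^n\ge0$. For $u\ge0$
the first two terms are therefore nonnegative. On $\B$ we have
$\|R(f,x)\|\le\frac L2\|f-x\|^2$, and $R(f',\cdot)$ is Lipschitz. This gives
\eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

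\begin{proof}
We use polar coordinates $(r,\vartheta)$ on $\Real^2$. For $r>1$ put
\[
a(r):=(r-1)-\frac1{r-1},\qquad
m:=a'(r)=1+\frac1{(r-1)^2},\qquad
w:=e^{a(r)},\qquad
\psi:=\vartheta+a(r),
\]
and
\[
\chi:=w\,(2-\cos\psi-\sin\psi),\qquad \varphi:=\chi+w^{3/2}.
\]
Set $w=\chi=\varphi=0$ for $r\le1$. As $r\downarrow1$, we have
$m^kw^{\epsilon}\to0$ for all $k,\epsilon>0$, and the derivatives of order $k$
of $w,\chi,\varphi$ are $O(m^kw)$. Hence these three nonnegative functions are
of class $C^\infty$. For $r>1$,
\begin{equation}\label{eq:grad}
\partial_r\varphi=2mw(1-\cos\psi)+\tfrac32mw^{3/2}>0,\qquad
\partial_\vartheta\varphi=w(\sin\psi-\cos\psi).
\end{equation}
With a constant $\mu>0$ chosen in Step 1, let
\[
K:=[\mu w+\varphi,\ \mu w]^{\tra},\qquad \hf:=0,\qquad \hu:=[1,-1]^{\tra}.
\]
Then $\ip{K}{\hu}=\varphi$, and $K$ vanishes near $\hf$. Take
$\rho_f=\rho_u=\rho_v=4$. Assumption~\ref{a2} holds because $K$ is smooth.

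\emph{Step 1: convexity.} In the orthonormal polar frame, the Hessian has
diagonal entries $\partial_r^2$ and
$r^{-1}\partial_r+r^{-2}\partial_\vartheta^2$, and off-diagonal entry
$\partial_r(r^{-1}\partial_\vartheta)$. Let $\Lambda:=\diag(m^2w,\ mw/r)$. With
$t=r-1$ we have $|a''|/m^2=2t/(1+t^2)^2\le2t/(1+2t^2)<3/4$. Therefore
\[
\nabla^2w=\diag\bigl((m^2+a'')w,\ mw/r\bigr)\succeq\Lambda/4.
\]
Uniformly in $r>1$, the first diagonal entry of $\nabla^2\chi$ is $O(m^2w)$ and
the other entries are $O(mw/r)$. Since $mw/r\le m^2w$, we get
$\nabla^2\chi\succeq-c_0\Lambda$ for some $c_0>0$. Take $\mu:=4c_0$. Then $w$
and $\mu w+\chi$ are convex on $\Real^2$. So is $w^{3/2}$, and hence so are
$K_1$ and $K_2$.

\emph{Step 2: the three-point condition.} Let $x,f\in\B$, $y:=u-\hu$ and
$\omega:=w(x)^{3/4}$. By \eqref{eq:grad},
$\ip{\nabla\varphi(x)}{x}\ge\omega^2$. On $\B$, both $K$ and $\nabla K$ are
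$O(w^{3/4})$. So there is a constant $c$ such that
$\|\nabla\varphi(x)\|\le c\omega$, $\|R(0,x)\|\le c\omega$, and $R(0,\cdot)$ is
$c$-Lipschitz on $\B$. Then
\begin{align*}
N_{\hf}(x,f,u)&=\ip{\nabla\varphi(x)}{f}+\ip{R(0,f)}{y}\\
&\ge\omega^2-c\omega\bigl(\|f-x\|+\|y\|\bigr)-c\|f-x\|\|y\|\\
&\ge-\tfrac12(c^2+c)\bigl(\|f-x\|^2+\|y\|^2\bigr).
\end{align*}
This is Assumption~\ref{a3} with $\gamma_1=\lambda_1=(c^2+c)/2$.

\emph{Step 3: the remaining data.} We make the dual iterates constant, in the
spirit of \cite[Example 3.1]{CMV}. Choose $b\ge\max_{\B}\|K\|$ with
$2b>\gamma_1+\tilde C$. Let $\Y_A=\Real$, $\hv=0$, and
\[
G=0,\qquad A=0,\qquad E^*(v)=\tfrac12v^2,\qquad
F^*(u)=b\|u-\hu\|+b\|u-\hu\|^2.
\]
Assumption~\ref{a1} holds with $\gamma_{F^*}=2b$, and $K(f)\in\partial F^*(\hu)$
for all $f\in\B$. The point $\hb$ is critical. It is a global saddle point of
the Lagrangian $\ip{K(f)}{u}-F^*(u)-E^*(v)$, because $\varphi$, $F^*$ and $E^*$
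are nonnegative.

Take $s=\kappa=1/2$, $r_f=r_u=r_v=3$ and $\sigma_K=\sigma_A=\tau$. Start from
$f^0=[2,0]^{\tra}$, $u^0=\hu$, $v^0=0$. Then \eqref{eq:init} holds, since
$4/\tau\le9/(2\tau)$. Conditions \eqref{eq:steps}, \eqref{eq:tau} and
\eqref{eq:radii} hold for all small $\tau$. Fix such a $\tau$ with
$\tau\ell\le1/8$, where $\ell$ is a Lipschitz constant of $\nabla\varphi$ on
$\B$. All four assumptions now hold.

By Theorem~\ref{thm:main}, $f^n,f_\theta^n\in\B$ for all $n$. Hence $u^n=\hu$
and $v^n=0$ for all $n$, and the scheme reduces to
\begin{equation}\label{eq:reduced}
d^{n+1}=-\tau\nabla\varphi(f^n+d^n).
\end{equation}

\emph{Step 4: the iterates approach the circle from outside.} Let
$g_n:=\|\nabla\varphi(f^n)\|$. We claim that $g_n>0$ and $\|d^n\|\le2\tau g_n$.
This is true for $n=0$. If it is true for $n$, then \eqref{eq:reduced} gives
\[
\|d^{n+1}\|\le\tfrac54\tau g_n,\qquad
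g_{n+1}\ge g_n-\ell\|d^{n+1}\|\ge\tfrac58g_n,
\]
so it is true for $n+1$. Thus $r_n:=\|f^n\|>1$ for all $n$. By
Theorem~\ref{thm:main}, $\nabla\varphi$ vanishes at every cluster point of
$\{f^n\}$. In view of \eqref{eq:grad}, this implies $r_n\to1$.

\emph{Step 5: the iterates wind infinitely often.} Since $d^n\to0$, we can
choose polar angles $\vartheta_n$ of $f^n$ with
$\vartheta_{n+1}-\vartheta_n\to0$. Let $m_n,w_n,\psi_n$ be the corresponding
values of $m,w,\psi$. The points $f_\theta^n$ and $f^{n+1}$ lie in the disc
about $f^n$ of radius $2\tau g_n=O(m_nw_n)=o((r_n-1)^2)$. For large $n$, the
functions $m$ and $w$ are within a factor $2$ of $m_n$ and $w_n$ on this disc.
There we have
\[
\nabla^2\varphi=O(m_n^2w_n),\qquad
\nabla\psi=O(m_n),\qquad
\nabla^2\psi=O(m_n^2).
\]
Hence $d^{n+1}=-\tau\nabla\varphi(f^n)+O(m_n^3w_n^2)$, and Taylor's formula
gives
\[
\psi_{n+1}-\psi_n=-\tau\ip{\nabla\psi(f^n)}{\nabla\varphi(f^n)}+O(m_n^4w_n^2).
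\]
Now $\ip{\nabla\psi}{\nabla\varphi}
=m\,\partial_r\varphi+r^{-2}\partial_\vartheta\varphi$. Inserting
\eqref{eq:grad}, we obtain
\begin{equation}\label{eq:phase}
\psi_{n+1}-\psi_n=\tau w_n\bigl(\cos\psi_n-\sin\psi_n+o(1)\bigr)
-2\tau m_n^2w_n(1-\cos\psi_n).
\end{equation}
In particular $\psi_{n+1}-\psi_n\to0$.

Suppose that for infinitely many $n$ there is an integer $k_n$ with
$\psi_{n+1}<2\pi k_n\le\psi_n$. Along these $n$, the numbers
$\delta_n:=\psi_n-2\pi k_n$ are nonnegative and tend to $0$. For large such
$n$, \eqref{eq:phase} gives the contradiction
\[
0>\delta_n+\psi_{n+1}-\psi_n
\ge\delta_n\bigl(1-\tau m_n^2w_n\delta_n\bigr)+\tau w_n\bigl(1+o(1)\bigr)>0.
\]
So $\lfloor\psi_n/2\pi\rfloor$ is eventually nondecreasing, and $\{\psi_n\}$ is
bounded below. Since $a(r_n)\to-\infty$, it follows that
$\vartheta_n=\psi_n-a(r_n)\to+\infty$. Together with
$\vartheta_{n+1}-\vartheta_n\to0$ and $r_n\to1$, this shows that the cluster
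points of $\{f^n\}$ are exactly the points of the unit circle.
\end{proof}

\end{document}
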